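# State-by-state fluctuation theorems for driven sample space reducing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fluctuation theorem compares a current with its reverse. In a network with many cycles it normally applies only if all currents are reversed together. We show that driven sample space reducing (SSR) processes on $W$ states behave differently. If every state has a positive prior and a nonzero driving rate, the net current from each of the $W-2$ intermediate states to the states below it obeys its own fluctuation theorem, which is exact for closed trajectories of any length. Given the histogram and certain time-symmetric counts, these currents are independent biased random walks. We then consider all finite irreducible Markov chains whose transitions are possible in both directions, and classify the families of currents that can be reversed one at a time at fixed histogram. Such currents sit on the nodes of a tree, across whose edges the transition matrix has rank one. A family therefore has at most $W-2$ nontrivial members, and driven SSR processes attain this bound. We discuss the resulting decomposition of the dissipation.

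## I. Introduction

Time reversal enters the statistics of non-equilibrium systems in several ways. For a single cycle the distinction hardly matters, because there is only one current to reverse. For a network with many cycles, at least three kinds of statement must be kept apart.

- Reversing a *whole trajectory* gives the fluctuation theorem for the entropy production [3], and for the vector of all currents [4]. A single component of this vector generally has no such symmetry.
- Reversing *completed cycles* gives relations for individual cycle counts [5–7]. These counts depend on the order of the steps and are generally not sums of increments over steps. Related constructions give symmetries of individual currents in particular networks [8], and marginal relations that involve an auxiliary dynamics [9].
- For *special rates*, an ordinary current other than the entropy production can have a symmetric large deviation function. Barato and Chetrite gave a necessary condition for a symmetric tilted spectrum and analyzed four-state networks [10].

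Here we study SSR processes [2] with state-dependent driving. Hanel and Thurner [1] derived their maximum configuration principle by factorizing the probability of a histogram into a multiplicity and a sequence probability. They suggested that this framework could lead to fluctuation theorems. Every state of such a process has its own driving rate. Does it also have its own arrow of time, one that can be reversed while the histogram and the other arrows stay fixed? If so, which other processes share this property?

For positive priors and nonzero driving rates, the answer to the first question is yes, for all states except the lowest and the highest (Theorem 1). We answer the second question for all finite irreducible chains with two-way transitions (Theorem 2). The classification concerns relations that hold jointly with the histogram, which is the basic variable of the maximum configuration principle. It shows that no such chain has more separately reversible currents than a driven SSR process on the same number of states.

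Two earlier ideas are essential. The rearrangement in Section III adapts the Foata–Strehl action on permutations [11] to cyclic sequences with repetitions. Section IV uses the theorem of Hartfiel and Loewy on matrices with equal principal minors [12, 13], and the decomposition along rank-one cuts [14, 15]. Our reversal at a node is a trajectory version of the cut-transpose operation discussed in [15]. Pemmasani [16] recently used principal minors to determine what the occupation law reveals about a chain. To our knowledge, the fluctuation theorems for SSR processes, the classification of currents, and the bound $W-2$ are new.

## II. The Currents of Driven Dissipative Systems

### A. Loops and Separately Reversible Currents

Consider a Markov chain on $\Omega=\{1,\dots,W\}$, $W\ge3$, in which the step $i\to j$ has probability $P_{ij}$. Throughout, $P$ is irreducible and *two-way*, meaning that $P_{ij}>0$ exactly when $P_{ji}>0$.

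A *loop* is a sequence $x=(x_1,\dots,x_N)$, read cyclically with $x_{N+1}=x_1$, that has positive weight

$$G(x)=\prod_{n=1}^N P_{x_nx_{n+1}} .$$

Its histogram $k$ counts the visits to each state. A *current* is a sum

$$J(x)=\sum_{n=1}^N\phi(x_n,x_{n+1}),\qquad \phi(i,j)=-\phi(j,i).$$

We identify currents that agree on all loops, and call a current *nontrivial* if it is nonzero on some loop. The entropy production $\Sigma(x)=\log[G(x)/G(\bar x)]$, where $\bar x$ is the reversed loop, is a current.

Given currents $J^1,\dots,J^L$, let $Z(k,y)$ be the total weight of the loops with histogram $k$ and current values $y=(y_1,\dots,y_L)$. We call the currents *separately reversible*, with real affinities $a_1,\dots,a_L$, if

$$Z(k,y_1,\dots,y_r,\dots,y_L)=e^{a_ry_r}\,Z(k,y_1,\dots,-y_r,\dots,y_L) \tag{1}$$

for all $r$, $k$ and $y$.

In any rotation-invariant class of loops with histogram $k$, those starting in state $i$ carry the fraction $k_i/N$ of the weight. Equation (1) therefore holds for the probabilities of *closed trajectories*. By this we mean that the chain starts in a given state and is either stopped at a prescribed return to it, or conditioned to be back after $N$ steps. Summing over the histogram and the other currents gives

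$$\mathrm{Prob}(J^r=y)=e^{a_ry}\,\mathrm{Prob}(J^r=-y).$$

### B. Driven Sample Space Reducing Processes

Let $q_i>0$ be normalized prior weights and $Q_i=q_1+\dots+q_i$. In state $i$, the process of [1] relaxes with probability $\lambda_i$ and samples a lower state according to $q$. Otherwise it is driven and samples any state according to $q$. We have $\lambda_1=0$, and we assume $0\le\lambda_i<1$. This excludes slow driving, where some steps have no reverse. The transition probabilities can be written as

$$P_{ij}=q_j(1-\lambda_i)\,e^{A_i\mathbf 1[j<i]},\qquad A_i=\log\left(1+\frac{\lambda_i}{(1-\lambda_i)Q_{i-1}}\right), \tag{2}$$

with $A_1=0$.

Let $d_j$ count the steps from $j$ to a lower state, and $u_j$ the steps from a lower state to $j$. The *state current* of $j$ is

$$J_j=d_j-u_j .$$

It can be read off the trajectory without knowing which steps were driving events. On loops, $J_1=J_W=0$. On a triangle, that is, a loop through three distinct states, $J_j=\pm1$ if $j$ is the middle state in the order of $\Omega$, and $J_j=0$ otherwise. In particular, $J_2,\dots,J_{W-1}$ are nontrivial and linearly independent.

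Equation (2) gives

$$G(x)=\prod_{j=1}^W\big(q_j(1-\lambda_j)\big)^{k_j}e^{A_jd_j},\qquad \Sigma=\sum_{j=2}^{W-1}A_jJ_j . \tag{3}$$

The usual fluctuation theorem reverses all terms of this sum at once.

## III. The Fluctuation Theorems of Driven Processes

### A. Multiplicity of Passages

A *stretch at level $j$* is a maximal cyclic block of entries $\ge j$ that is bordered by lower entries. A loop without entries below $j$ has no stretch at that level. The number of stretches that end in $j$ is $d_j$, and the number that begin in $j$ is $u_j$. We distinguish

- $n_j^+$ *descending passages*, which end in $j$ but do not begin in $j$;
- $n_j^-$ *ascending passages*, which begin in $j$ but do not end in $j$;
- $m_j$ stretches that both begin and end in $j$.

Then

$$d_j=m_j+n_j^+,\qquad J_j=n_j^+-n_j^- .$$

The total number of passages, $n_j=n_j^++n_j^-$, is invariant under time reversal.

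Cut a passage at level $j$ into pieces, each of which is a single entry $j$ or a maximal block of entries above $j$. To *flip* the passage, write its pieces in the opposite order, leaving each piece itself unchanged. Flipping twice restores the loop. For example, flips generate the following four loops from $(1,4,3,2)$.

| Loop | Levels flipped | $J_2$ | $J_3$ | Relative weight |
|---|---|---|---|---|
| $1,4,3,2$ | none | $+1$ | $+1$ | $e^{A_2+A_3}$ |
| $1,2,4,3$ | 2 | $-1$ | $+1$ | $e^{A_3}$ |
| $1,3,4,2$ | 3 | $+1$ | $-1$ | $e^{A_2}$ |
| $1,2,3,4$ | 2 and 3 | $-1$ | $-1$ | $1$ |

A flip at level $j$ exchanges a descending passage with an ascending one and preserves $k$ and $m_j$. It does not move the entries below $j$, so the counts $m_l,n_l^\pm$ with $l<j$ are unchanged. Every stretch at a level $l>j$ lies either outside the passage or inside one of its pieces. These stretches stay intact, so the counts with $l>j$ are unchanged as well.

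The $n_j$ passages at level $j$ occupy disjoint positions. Their flips therefore divide the loops into classes of size $2^{n_j}$. Within a class all counts except $n_j^\pm$ are constant, and $\binom{n_j}{n_j^+}$ members have a given $n_j^+$. Applying this to one level after another, we obtain the multiplicity

$$M(k,m,n^+,n^-)=M_0(k,m,n)\prod_{j=2}^{W-1}\binom{n_j}{n_j^+}, \tag{4}$$

where $M_0$ counts the loops in which every passage ascends.

### B. Probability of the State Currents

By Equation (3), all loops counted in Equation (4) have the same weight. At fixed $k$, $m$ and $n$, this weight is proportional to $\prod_je^{A_jn_j^+}$. After summing over $m$, the total weight takes the form

$$Z_0(k,n)\prod_{j=2}^{W-1}\binom{n_j}{n_j^+}e^{A_jn_j^+}.$$

Exchanging $n_j^+$ and $n_j^-$ at a single level multiplies it by $e^{-A_jJ_j}$. This proves our first result.

**Theorem 1.** *For closed trajectories of the process (2), conditionally on $k$ and $n$, the currents $J_2,\dots,J_{W-1}$ are independent. The current $J_j$ is distributed as a sum of $n_j$ independent signs, each positive with probability*

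$$\pi_j=\frac{e^{A_j}}{1+e^{A_j}} .$$

*In particular, the $W-2$ state currents are separately reversible with affinities $A_j$.*

By Stirling's formula, the maximum configuration entropy and the divergence split in the same way. For fixed $W$,

$$\frac1N\log M=\frac1N\log M_0+\sum_j\frac{n_j}{N}H_2\!\left(\frac{n_j^+}{n_j}\right)+O\!\left(\frac{\log N}{N}\right),$$

$$-\frac1N\log \mathrm{Prob}(J\mid k,n)=\sum_j\frac{n_j}{N}D_2\!\left(\frac{n_j^+}{n_j}\,\Big\|\,\pi_j\right)+O\!\left(\frac{\log N}{N}\right).$$

Here $H_2$ and $D_2$ are the binary entropy and divergence, and terms with $n_j=0$ are omitted.

## IV. Separately Reversible Currents of Arbitrary Processes

We now let $P$ be any irreducible two-way chain and ask when Equation (1) can hold.

### A. Cuts and Junctions

A *cut* of a matrix is a partition $\Omega=X\cup Y$ with $|X|,|Y|\ge2$ for which both off-diagonal blocks have rank at most one.

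A *junction* is a partition of $\Omega$ into at least three nonempty blocks, with $b(i)$ denoting the block of $i$, such that

$$P_{ij}=f_i\,t_{b(i)b(j)}\,g_j\qquad\text{whenever } b(i)\ne b(j), \tag{5}$$

for nonnegative $f,t,g$. Thus the state from which a block is left and the state in which the next is entered matter only through separate factors. By irreducibility, neither $f$ nor $g$ vanishes on a whole block. Hence $t_{bc}>0$ exactly when a step from block $b$ to block $c$ is possible, and this is symmetric in $b$ and $c$. Any block with more than one state is one side of a cut.

A *junction current* has increments that depend only on the two blocks. Its value depends only on the *itinerary* of the loop, the cyclic sequence of blocks visited. The entropy production $\Sigma_v$ of a junction $v$ is the junction current with increments $\log(t_{bc}/t_{cb})$.

A *junction tree* is a tree whose leaves are the states, such that removing any inner node splits the states into the blocks of a junction. Inner nodes thus have degree at least three. The star is always a junction tree, with $t=P$ and $\Sigma_v=\Sigma$.

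For currents $J^1,\dots,J^L$ and real numbers $a_1,\dots,a_L$, we compare three properties.

**(a)** The currents are separately reversible with affinities $a_r$.

**(b)** The long-time generating function of the unconditioned chain,

$$\Lambda(h,s)=\lim_{N\to\infty}\frac1N\log\Big\langle\exp\Big(\sum_ih_ik_i+\sum_rs_rJ^r\Big)\Big\rangle ,$$

is invariant under each single reflection $s_r\mapsto-a_r-s_r$, for all real $h$ and $s$.

**(c)** There are a junction tree, disjoint sets $V_1,\dots,V_L$ of inner nodes, and junction currents $J_v$, such that on all loops

$$J^r=\sum_{v\in V_r}J_v,\qquad \Sigma_v=a_rJ_v\quad\text{for } v\in V_r .$$

### B. Fluctuation Theorems and Principal Minors

Let $\phi_r$ be the increments of $J^r$, and define the tilted matrix

$$P(s)_{ij}=P_{ij}\exp\sum_rs_r\phi_r(i,j).$$

Write $s^{(r)}$ for $s$ with its $r$th entry reflected. With $\Xi=\mathrm{diag}(\xi_1,\dots,\xi_W)$, put $\Delta(\xi,s)=\det(1-\Xi P(s))$. The coefficients of this polynomial in $\xi$ are, up to sign, the principal minors of $P(s)$. Expanding its logarithm in traces gives

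$$-\log\Delta(\xi,s)=\sum_{k\ne0}\frac{\prod_i\xi_i^{k_i}}{\sum_ik_i}\sum_yZ(k,y)\,e^{s\cdot y}.$$

Distinct exponentials are linearly independent, so (a) is equivalent to

$$P(s)\text{ and }P(s^{(r)})\text{ have equal principal minors, for all } s \text{ and } r. \tag{6}$$

By the Perron–Frobenius theorem, $e^{\Lambda(h,s)}$ is the spectral radius of $\Xi P(s)$ at $\xi_i=e^{h_i}$. Hence (6) implies (b).

For the converse, we first check that $\Delta(\cdot,s)$ is irreducible. It has degree at most one in each variable, so the two factors of a nontrivial factorization would use disjoint sets of variables. Choose $i$ in the first set and $j$ outside it with $P_{ij}P_{ji}>0$. Setting all other variables to zero leaves

$$(1-P_{ii}\xi_i)(1-P_{jj}\xi_j)-P_{ij}P_{ji}\xi_i\xi_j ,$$

which is not a function of $\xi_i$ times a function of $\xi_j$. This is a contradiction.

If (b) holds, both $\Delta(\cdot,s)$ and $\Delta(\cdot,s^{(r)})$ vanish at all positive $\xi$ for which $\Xi P(s)$ has spectral radius one. This set meets every positive ray, so it has dimension $W-1$, and the two polynomials have a common factor. Both are irreducible with constant term one, so they are equal. Thus (a), (b) and (6) are equivalent.

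### C. Reversal at a Junction

Assume (c), and let $v$ be an inner node. Cut a loop into its maximal cyclic sojourns in the blocks of $v$. Keep the sojourn that contains the first position in place, and write the others in the opposite order, each still running forward. Call the result $T_vx$. A loop that stays in one block is left unchanged.

The map $T_v$ is an involution that preserves the histogram and reverses the itinerary at $v$. By Equation (5), the weight of a loop is a product of factors belonging to the individual sojourns and of factors $t$ along the itinerary. Therefore

$$G(T_vx)=e^{-\Sigma_v(x)}G(x),\qquad J_v(T_vx)=-J_v(x). \tag{7}$$

Let $w\neq v$ be another inner node. Let $B$ be the block of $v$ in the direction of $w$, and $B'$ the block of $w$ in the direction of $v$. Then $\Omega\setminus B\subset B'$.

The map $T_v$ retains all steps inside sojourns. A step entering or leaving $B$ is replaced by a step with the same direction and the same endpoint in $B$. Its other endpoint lies in $B'$ before and after. All remaining steps between sojourns have both endpoints in $B'$. The number of steps from one block of $w$ to another is thus unchanged, and so is every junction current at $w$.

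Now compose the maps $T_v$ for $v\in V_r$, in any fixed order. This bijection of loops preserves $k$, reverses $J^r$, and preserves the other currents. By Equation (7) it multiplies the weight by $e^{-a_rJ^r}$. Hence (c) implies (a).

### D. Construction of the Tree

We use the following published result [12, 13]; see also [15]. *If an irreducible square matrix $C$ has no cut and $C'$ has the same principal minors, then $C'$ is diagonally similar to $C$ or to $C^{T}$.*

We derive (c) from (6) by induction on $W\ge3$. For the induction we allow any nonnegative irreducible two-way matrix, normalized or not. We also allow trivial currents, which receive $V_r=\emptyset$.

*Case 1: no partition is a cut of $P(s)$ for all $s$.* This includes $W=3$. If all currents are trivial, the star suffices. Otherwise choose a nontrivial $J^r$.

For each partition with $|X|,|Y|\ge2$, some $2\times2$ minor of an off-diagonal block is a nonzero analytic function of $s$. Hence, on a dense open set of $s$, the matrix $P(s)$ has no cut and $a_r+2s_r\ne0$. For such $s$, the matrix $P(s^{(r)})$ is diagonally similar to $P(s)$ or to $P(s)^T$.

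Diagonal similarity preserves products along loops. The first alternative would give $(a_r+2s_r)J^r=0$ on all loops, which is impossible. The second gives

$$G(x)\,e^{s^{(r)}\cdot J(x)}=G(\bar x)\,e^{-s\cdot J(x)},$$

that is,

$$\Sigma-a_rJ^r+2\sum_{r'\ne r}s_{r'}J^{r'}=0 .$$

This holds on a dense set of $s$. All other currents are therefore trivial, and $\Sigma=a_rJ^r$. The star, with its center assigned to $V_r$, satisfies (c).

*Case 2: a partition $X\cup Y$ is a cut of $P(s)$ for all $s$.* Choose $\mu\in X$ and $\nu\in Y$ with $P_{\mu\nu}>0$. For $i\in X$ and $j\in Y$, the rank condition reads

$$P(s)_{ij}=\frac{P(s)_{i\nu}P(s)_{\mu j}}{P(s)_{\mu\nu}},\qquad P(s)_{ji}=\frac{P(s)_{j\mu}P(s)_{\nu i}}{P(s)_{\nu\mu}} . \tag{8}$$

Given a loop $x$, form $x'$ by replacing each maximal sojourn in $Y$ by the single state $\nu$. Form $x''$ by replacing each maximal sojourn in $X$ by $\mu$. If $x$ stays in $X$, we take $x'=x$ and let $x''$ be empty, with weight one and zero currents; likewise if it stays in $Y$.

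Let $c$ be the number of steps from $X$ to $Y$. Since $P(s)_{\mu\nu}P(s)_{\nu\mu}$ does not depend on $s$, Equation (8) gives

$$G(x')G(x'')\,e^{s\cdot[J(x')+J(x'')]}=(P_{\mu\nu}P_{\nu\mu})^c\,G(x)\,e^{s\cdot J(x)} .$$

So $x'$ and $x''$ have positive weight, and

$$J^r(x)=J^r(x')+J^r(x''). \tag{9}$$

Applying this construction to a loop that visits every state shows that the principal submatrices on $X\cup\{\nu\}$ and $Y\cup\{\mu\}$ are irreducible. Their sizes lie between $3$ and $W-1$, and they inherit property (6). By induction they have junction trees satisfying (c), with node sets $V_r'$ and $V_r''$. Delete the leaf $\nu$ of the first tree and the leaf $\mu$ of the second, and join their former neighbors by an edge.

At an inner node $v$ of the first tree, the new partition is the old one with $\nu$ replaced by $Y$. It is a junction of $P$ with the same $t$. Indeed, by Equation (8) we can extend $f$ and $g$ to $j\in Y$ by

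$$f_j=f_\nu\frac{P_{j\mu}}{P_{\nu\mu}},\qquad g_j=g_\nu\frac{P_{\mu j}}{P_{\mu\nu}} .$$

The loops $x$ and $x'$ make the same changes of block at $v$, so all junction currents at $v$ agree on them. The same argument applies to the second tree and $x''$. By Equation (9), the joined tree satisfies (c) with $V_r=V_r'\cup V_r''$. This completes the induction and proves our second result.

**Theorem 2.** *For every irreducible two-way Markov chain on $W\ge3$ states, properties (a), (b) and (c) are equivalent.*

### E. The Position of Sample Space Reducing Processes

A nontrivial current needs at least one inner node. A tree with $W$ leaves and inner degrees at least three has at most $W-2$ inner nodes, with equality exactly when all inner degrees are three.

Conversely, suppose all off-diagonal entries of $P$ are positive, and consider a junction with three blocks. On a loop, the net numbers of steps $1\to2$, $2\to3$ and $3\to1$ between the blocks coincide. They define a nontrivial current $J_v$ with

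$$\Sigma_v=J_v\log\frac{t_{12}t_{23}t_{31}}{t_{21}t_{32}t_{13}} . \tag{10}$$

Together with Case 1 above, this gives the following.

**Corollary 1.** *An irreducible two-way chain has at most $W-2$ nontrivial separately reversible currents. If $P$ has no cut, such a family consists of at most one current $J$, and $\Sigma=aJ$. If all off-diagonal entries are positive, the bound $W-2$ is attained exactly when $P$ has a junction tree with all inner degrees three.*

The tree of an SSR process is a comb, whose nodes are the partitions

$$\{1,\dots,j-1\},\quad\{j\},\quad\{j+1,\dots,W\},\qquad 2\le j\le W-1 . \tag{11}$$

The next statement shows that the state-by-state theorems force sampling from fixed priors, with one prior for downward steps and one for upward steps.

**Corollary 2.** *Let all off-diagonal entries of $P$ be positive. The state currents $J_2,\dots,J_{W-1}$ are separately reversible for some affinities if and only if there are positive numbers $\alpha_i,\alpha'_j,\gamma_i,\gamma'_j$ with*

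$$P_{ij}=\alpha_i\alpha'_j\quad(j<i),\qquad P_{ij}=\gamma_i\gamma'_j\quad(j>i). \tag{12}$$

*Proof.* Under (12), each partition (11) satisfies Equation (5). Take $(f,g)=(\gamma,\alpha')$ on the lower block, $(1,1)$ on $j$, and $(\alpha,\gamma')$ on the upper block. Equation (10) then gives (c), with affinities $\log(\alpha_j\alpha_j'/\gamma_j\gamma_j')$.

Conversely, there are $W-2$ nontrivial state currents, so each $J_j$ belongs to a single node of degree three. A nontrivial current at such a node is nonzero on a triangle exactly when its states lie in three different blocks. These triples determine the partition: two states share a block exactly when no such triple contains both. For $J_j$ they are the triples with middle state $j$, so the partition is (11). Equation (5) now gives $P_{ij}=P_{i1}P_{Wj}/P_{W1}$ for $j<i$, and $P_{ij}=P_{iW}P_{1j}/P_{1W}$ for $j>i$. ∎

Finally, we can list all fluctuation theorems of type (1) for the original process. The hypothesis below holds, for example, whenever $\lambda_j=\lambda\in(0,1)$ for all $j\ge2$.

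**Corollary 3.** *For the process (2), let $A_2,\dots,A_{W-1}$ be positive and distinct. A single nontrivial current satisfies Equation (1) for some affinity if and only if it is a multiple of $\sum_{j\in S}A_jJ_j$, for some nonempty $S\subset\{2,\dots,W-1\}$.*

*Proof.* These sums satisfy Equation (1) by Theorem 1.

For the converse, rescale the rows and columns of $P$ to obtain the entries $e^{A_i\mathbf 1[j<i]}$. Take four states $i<j<l<n$. The block from $\{i,l\}$ to $\{j,n\}$ has determinant $1-e^{A_l}$. The block from $\{j,l\}$ to $\{i,n\}$ has determinant $e^{A_j}-e^{A_l}$. Both are nonzero. A cut that splits four states into two pairs must therefore separate the lower pair from the upper pair. Hence every cut separates an initial segment from a final segment.

It follows that each junction $v$ consists of an initial segment, the single states of an interval $I_v\subset\{2,\dots,W-1\}$, and a final segment. Three states lie in different blocks exactly when the middle one is in $I_v$. Thus $\Sigma_v$ and $\sum_{j\in I_v}A_jJ_j$ agree on triangles. They then agree on all loops, since triangles span the cycles of a complete graph.

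In a tree, three leaves are separated from each other by only one node, so the intervals $I_v$ are disjoint. Since $\Sigma_v$ is nontrivial, the affinity in (c) is nonzero, and the claim follows. ∎

## V. Legendre Structure and Thermodynamic Interpretation

We return to the process (2). Its stationary distribution satisfies [1]

$$\frac{p_{j-1}}{q_{j-1}}=\frac{p_j}{q_j}\left(1+\frac{\lambda_jq_j}{Q_{j-1}}\right).$$

By induction, $\sum_{i\le j}p_i(1-\lambda_i)=Q_jp_j/q_j$. The stationary flux into $j$ from below is therefore $p_j(Q_{j-1}+\lambda_jq_j)$. The flux from $j$ downward is $p_j[\lambda_j+(1-\lambda_j)Q_{j-1}]$. Subtracting, we obtain the stationary currents and the dissipation per step,

$$\frac{\langle J_j\rangle}{N}=p_j\lambda_j(1-Q_j),\qquad \frac{\langle\Sigma\rangle}{N}=\sum_{j=2}^{W-1}p_j\lambda_j(1-Q_j)A_j .$$

Every term is nonnegative. The driving of other states can change the size of a mean state current but never its sign.

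Reference [1] uses the variables $\Delta s_j=\log(\lambda_j/Q_{j-1})$ and $\beta^*\varepsilon_j^*=-\log(1-\lambda_j)$. In these variables, the force conjugate to $J_j$ is

$$A_j=\log\left(1+e^{\Delta s_j+\beta^*\varepsilon^*_j}\right).$$

For closed trajectories, Theorem 1 also gives

$$\Big\langle\exp\Big(-\sum_{j\in S}A_jJ_j\Big)\Big\rangle=1$$

for every set $S$ of intermediate states. With $\tau_j=\tanh(A_j/2)$, it gives

$$\langle J_j\rangle=\tau_j\langle n_j\rangle,\qquad \mathrm{Cov}(J_i,J_j)=\tau_i\tau_j\,\mathrm{Cov}(n_i,n_j)+\delta_{ij}(1-\tau_j^2)\langle n_j\rangle .$$

All correlations between different state currents thus come from time-symmetric counts. For $A_j>0$, each state has its own precision bound,

$$\mathrm{Var}(J_j)\ge \frac{2\langle J_j\rangle}{\sinh A_j}.$$

By Theorem 2, the potential $\Lambda(h,s)$ is invariant under a group of $2^{W-2}$ transformations generated by the single reflections. Its Legendre transform $I(p,\iota)$ is the joint rate function of the histogram $p=k/N$ and the currents $\iota=J/N$. It satisfies

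$$I(p,\iota_2,\dots,-\iota_j,\dots,\iota_{W-1})=I(p,\iota)+A_j\iota_j$$

for each $j$ separately.

## VI. Conclusions

In a driven SSR process with positive priors and nonzero driving rates, every intermediate state carries its own arrow of time. The directions of the passages through it factor out of the multiplicity as a binomial coefficient. The entropy production is accordingly a sum of $W-2$ terms, each with an exact fluctuation theorem on closed trajectories.

Among irreducible two-way Markov chains this is the largest possible number of currents that can be reversed separately at fixed histogram. The junction trees describe all such families. Chains without a rank-one cut have only the standard theorem, and driven SSR processes lie at the opposite extreme.

The classification does require the histogram. Symmetries of a current alone can also arise from coincidences between rates, as in the examples of [10], and we have not classified those.
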